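# Policy Optimization for Markov Games without Concentrability or Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning large Markov games from episodes generally require a sampling distribution that covers the game, or a function class closed under Bellman backups. We study what is possible when the function class only represents *action gaps*, the differences between action values that a policy update uses.

For two-player zero-sum games and any class of pseudo-dimension $d$, we show that a least-squares policy optimizer can be exploited at most $\widetilde O(dH^2)$ times, where $H$ is the horizon. Equilibrium learning therefore reduces to single-agent learning with no coverage assumption. Under value realizability and Bellman completeness, exponentially many exploits can be unavoidable.

Our main theorem needs no exploiter. In a general-sum game with any number of players, suppose each player's own gaps are linear in its own features. We find an $\epsilon$-coarse correlated equilibrium in polynomial time from ordinary episodes, with the optimal $\epsilon^{-2}$ rate up to logarithms. In zero-sum games this gives an approximate Nash equilibrium.

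## 1 Introduction

Self-play has produced strong agents for Go (Silver et al., 2016) and StarCraft II (Vinyals et al., 2019). Its basic step is policy optimization: each player estimates how much better one action is than another and moves toward the better one.

Zhao, Tian, Lee and Du (2022) gave the first guarantee for such a method with function approximation in general zero-sum Markov games. Their $O(\epsilon^{-6})$ sample bound depends on concentrability coefficients, so the learner must be given a distribution that covers every policy pair. Algorithms that explore on their own instead assume *completeness*: the function class must also represent the backups of functions constructed by the learner. This leaves a basic question.

> *Can players who represent only the gaps between actions find an equilibrium efficiently, with no coverage or completeness assumption?*

**Our contributions.** We answer this question when the gaps are representable uniformly over policies.

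1. **Arbitrary function classes (Theorem 1).** In zero-sum games, retraining on the states visited by successful exploiters ends after $\widetilde O(dH^2)$ rounds. The class may be a neural network. Its eluder dimension plays no role, and the exploiter is arbitrary.
2. **A separation (Theorem 2).** The same statement fails exponentially, for every learner, if the class instead contains the minimax value function and is Bellman complete.
3. **Any number of players, with no oracle (Theorem 3).** With independent linear features, we find a Markov coarse correlated equilibrium in polynomial time. Each player sees only its own features and rewards. No bound depends on the number of states or joint actions.

The polynomial in Theorem 3 has very high degree. The theorem establishes tractability and does not give a practical method.

## 2 Related Work

For zero-sum games, optimistic algorithms are known under linear transitions (Xie et al., 2020), recently with nearly minimax regret (arXiv:2612.45316). General classes have been treated under completeness and an eluder-type condition (Jin et al., 2022).

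The work closest to Theorem 3 concerns independent linear Markov games (Cui et al., 2023; Wang et al., 2023; Dai et al., 2024). It avoids exponential dependence on the number of players by assuming that each player faces a linear MDP against a suitable class of opponents. We remove this assumption on transitions. We keep the layerwise no-regret scheme and policy replay of these papers, and the perturbed-leader update of Wang et al.

Realizability alone is difficult even for one player. When every $Q^\pi$ is linear, polynomial time is achievable with a simulator (Yin et al., 2022). Weisz et al. (2023) obtained polynomial sample complexity online and left computation open. Mhammedi (2025) uses a classification oracle, and Ke et al. (2026) require deterministic transitions. Fan (2026) gives an efficient algorithm under the different assumption of Bellman completeness. Our setting contains the question of Weisz et al., so we develop the exploration method from scratch. We adapt their notion of range, their closure lemma, and their split of the parameter space into wide and narrow directions.

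Theorem 1 concerns population training with best responses (Lanctot et al., 2017; Vinyals et al., 2019). Without further structure, such methods can be exponentially slow (Hazan and Koren, 2016; Zhang and Sandholm, 2024).

We also use policy search by dynamic programming (Bagnell et al., 2003), potential arguments in unknown features (Jiang et al., 2017), and designs of mean features (Mhammedi et al., 2023). Our exploration rewards come from multicalibration (Hébert-Johnson et al., 2018), in the low-degree form of Gopalan et al. (2022). Learned next-state embeddings were used for exploration in linear MDPs by Golowich et al. (2024).

## 3 Preliminaries

### 3.1 Markov Games

There are $m$ players and disjoint finite layers of states $\mathcal S_1,\dots,\mathcal S_H$. The initial distribution and the transition kernel $\mathcal P$ are unknown. Each player has $A$ actions, including an arbitrary *default* action $0$. Player $i$ receives $r_i(s,\mathbf a)\in[0,1]$. Throughout, $\epsilon,\delta\in(0,1)$.

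**Episodic sampling.** The learner can only run episodes from the initial distribution. It cannot reset to a state.

A Markov joint policy $\pi$ maps states to distributions over joint actions. We write $Q_i^\pi$ and $V_i^\pi$ for its value functions, and omit the state for the value at the initial distribution. It is an *$\epsilon$-coarse correlated equilibrium* (CCE) if
$$\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}-V_i^\pi\le\epsilon\quad\text{for every }i.$$

In a zero-sum game, $m=2$ and $r_1+r_2=1$. We denote the two policies by $x,f$ and drop the subscript from player one's values. The *duality gap* is $\max_{x'}V^{x',f}-\min_{f'}V^{x,f'}$. The marginals of an $\epsilon$-CCE have duality gap at most $2\epsilon$.

### 3.2 Function Approximation

Section 4 uses the following assumption on a zero-sum game.

**Assumption 1 (General gaps).** For each $h$, we are given a class $\mathcal F_h$ of $[-H,H]$-valued functions with pseudo-dimension at most $d$. For every pair $(x,f)$ of randomized Markov policies, it contains
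$$g_h^{x,f}(s,a,b)=Q^{x,f}(s,a,b)-Q^{x,f}(s,0,0),\qquad s\in\mathcal S_h.$$

In Section 5, player $i$ has features $\phi_i(s,a)\in\mathbb R^d$. Put $\psi_i(s,a)=\phi_i(s,a)-\phi_i(s,0)$, scaled so that $\|\psi_i\|\le1$.

A function or policy is *local* for player $i$ if it depends on $s$ only through its layer and $(\psi_i(s,a))_a$. A policy is *linear* if it plays $\arg\max_a\psi_i(s,a)^\top\theta_h$ on layer $h$, for some $\theta_1,\dots,\theta_H$. Ties are broken in a fixed order. A deterministic profile is *$i$-admissible* if player $i$'s policy is local and all the others are linear.

**Assumption 2 (Independent linear gaps).** There is a known $W\ge1$ such that, for every $i$, $h$ and $i$-admissible $\pi$, some $w_{i,h}^\pi$ of norm at most $W$ satisfies
$$\left|Q_i^\pi(s,a,\pi_{-i}(s))-Q_i^\pi(s,0,\pi_{-i}(s))-\psi_i(s,a)^\top w_{i,h}^\pi\right|\le\zeta$$
for all $s\in\mathcal S_h$ and all $a$.

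This is a uniform version of the compatible approximation condition of Zhao et al. (2022). They need it only for their iterates and on average over states, but they also need concentrability.

Assumption 2 holds in every tabular game, and whenever each player faces a linear MDP against linear opponents. It also holds if
$$\mathcal P(\cdot\mid s,\mathbf a)=\mathcal P_0(\cdot\mid s)+\sum_i\psi_i(s,a_i)^\top M_i(\cdot),\qquad r_i=b_i(s,\mathbf a_{-i})+\psi_i(s,a_i)^\top\vartheta_i,$$
with arbitrary $\mathcal P_0$ and $b_i$. In this example the action values themselves need not be linear.

### 3.3 Problem-Dependent Quantities

Let $\mathcal W_{i,h}$ be the convex hull of the vectors $\pm w_{i,h}^\pi$. The *range* of $s\in\mathcal S_h$ is
$$\mathrm{rg}_i(s)=\max_{a,\ w\in\mathcal W_{i,h}}|\psi_i(s,a)^\top w|.$$
It is local, and at most $2H$ when $\zeta\le1$. These quantities are unknown and appear only in the analysis.

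## 4 Warm-up: General Function Classes with an Exploiter

In each round, the learner proposes a Markov pair $(\hat x,\hat f)$. An exploiter either gives up or returns an *$\epsilon$-exploit*: Markov policies $(x',f')$ with $V^{x',\hat f}-V^{\hat x,f'}>\epsilon$. The learner may run the returned policies.

**Algorithm 1.** Start with a league containing the default pair. Repeat the following steps.

- **Greedy Step.** For $h=H,\dots,1$:
  1. Collect $N$ samples as follows. Run a uniformly chosen league member to layer $h$. Draw a uniform pair $(a,b)$ and a uniform sign $\varsigma$. Play $(a,b)$ if $\varsigma=1$ and $(0,0)$ otherwise, then follow $(\hat x,\hat f)$. Label $(s_h,a,b)$ by $2\varsigma$ times the return from layer $h$.
  2. Fit $\hat g_h\in\mathcal F_h$ by least squares.
  3. On $\mathcal S_h$, let $(\hat x,\hat f)$ play a saddle point of $\hat g_h(s,\cdot,\cdot)$.
- **Exploit Step.** Propose $(\hat x,\hat f)$. Stop if the exploiter gives up. Otherwise add $(x',\hat f)$ and $(\hat x,f')$ to the league.

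**Theorem 1.** *Under Assumption 1, there are*
$$K=O\!\left(dH^2\log\frac{2dH}{\epsilon}\right),\qquad N=\widetilde O\!\left(\frac{A^2d^2H^6}{\epsilon^2}\right)$$
*such that, for any exploiter, Algorithm 1 stops within $K$ rounds with probability at least $1-\delta$. It then uses at most $KH$ regressions and $\widetilde O(A^2d^3H^9/\epsilon^2)$ episodes.*

Suppose a single-agent algorithm finds $\epsilon_{\rm BR}$-best responses. Run it for both players, estimate the difference of the two values within $\epsilon/2$, and give up if the estimate is at most $3\epsilon/2$. The final duality gap is at most $2\epsilon+2\epsilon_{\rm BR}$. In particular, the horizon does not amplify the single-agent error.

The proof shows that Assumption 1 forces a hidden low-rank structure on the states where actions matter, although $\mathcal F_h$ may be nonlinear.

### 4.1 Extension: Value-Based Assumptions Do Not Suffice

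Classes $\mathcal F_h$ are *Bellman complete* if the minimax backup of every member of $\mathcal F_{h+1}$ belongs to $\mathcal F_h$, where $\mathcal F_{H+1}=\{0\}$.

**Theorem 2.** *For each $n$, there are classes with $|\mathcal F_h|\le2^n$, a distribution over zero-sum games with $A=2$ and $H=2n+1$, and an exploiter with the following properties.*

1. *In every game, the classes contain the minimax action values and are Bellman complete.*
2. *If a learner uses at most $2^{n/4}$ episodes and proposals in total, then every proposal receives a $0.4$-exploit with probability $1-o(1)$.*

Both proofs are in Appendix B.

## 5 Online Algorithm with Independent Function Approximation

We now allow $m$ players and remove the exploiter. For a sufficiently large absolute constant $c_0\ge100$, set
$$P=\left\lceil c_0AdH\log_2\frac{2AdHW}{\epsilon}\right\rceil,\qquad B=\left\lceil\frac{P^{20}}{\epsilon}\right\rceil,\qquad \iota=\left\lceil\ln\frac{m^2B}{\delta}\right\rceil,$$
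$$\alpha=P^{-61},\qquad \nu=P^{-66}/B,\qquad \lambda=B^{-200}W^{-2},\qquad n=P^2\iota/\nu^2.$$
To *estimate* a mean is to average $n$ fresh samples. Each player maintains the objects below, and we omit the index $i$.

**Probes.** A *probe* for layer $j$ is a rule for all actions before layer $j$ and for the player's own action at layer $j$. It is stored with an estimate $\hat v$ of $v=\mathbb E\psi(s_j,a_j)$. Each layer starts with the all-default probe, for which $\hat v=v=0$. Given its $n_j$ probes, define
$$\Lambda_j=\lambda I+\sum_k\hat v_k\hat v_k^\top=C_jC_j^\top,\qquad \bar\psi=C_j^{-1}\psi,$$
where $C_j$ is the Cholesky factor. Put
$$\ell(s)=\sum_{z\in\{\pm e_1,\dots,\pm e_d\}}\max_a z^\top\bar\psi(s,a),\qquad \bar\ell=\min\{\ell,B\}.$$
Since $\bar\psi(s,0)=0$, we have $\|\bar\psi(s,a)\|\le\ell(s)$. A state is *known* if $\ell(s)\le B$. A local policy is *cautious* if it plays $0$ at every unknown state.

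**Sampler$(j,\sigma)$.** Draw a uniform probe $k$ and a uniform sign $\varsigma$. Run the probe, replacing the player's action at layer $j$ by $0$ if $\varsigma=-1$. The joint policy $\sigma$ generates all remaining actions, including the opponents' actions at layer $j$, with fresh randomness. Return the trajectory and
$$y=2n_j\varsigma\,C_j^{-1}\hat v_k.$$

**Test$(\pi)$.** For each $h$ and each $z\in\{\pm e_1,\dots,\pm e_d\}$, form a candidate probe. It follows the joint policy $\pi$ to layer $h$. There it plays $a_z=\arg\max_a z^\top\bar\psi(s,a)$ with probability $\omega=\min\{1,B/\ell(s)\}$, and plays $0$ otherwise.

Estimate its mean $\hat v$ from samples of $\omega\psi(s,a_z)$. If $\|C_h^{-1}\hat v\|\ge1$, add the probe and immediately start a new round. To test a sampler, test each of its $2n_j$ component policies.

**Algorithm 2.** Repeat rounds consisting of the following two steps. If a round finishes without adding a probe, output $\hat\pi$.

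**Greedy Step.** For $h=H,\dots,1$, each player starts from $\theta^1=0$. For $t=1,\dots,n$:

1. Let $\pi_i^t$ play $\arg\max_a\bar\psi(s,a)^\top(\theta^t+Z)$, with a private $Z\sim\mathcal N(0,I)$.
2. Each player draws once from its own layer-$h$ sampler. The opponents use $\pi_{-i}^t$ at layer $h$, and everyone follows $\hat\pi$ afterwards.
3. With $Y$ its return from layer $h$, the player sets $\hat q^t=yY$ and $\theta^{t+1}=\theta^t+\hat q^t/(P^2\sqrt n)$.

On layer $h$, $\hat\pi$ draws a fresh shared index $t$ uniformly and plays $\prod_i\pi_i^t$.

**Exploration Step.** Each player in turn does the following. Let $\sigma_0$ be its default policy together with $\hat\pi_{-i}$. Test $\sigma_0$ and every Sampler$(j,\sigma_0)$. Then, for each $j<h$:

1. **Calibrate.** Draw samples $(y,s=s_h)$ from Sampler$(j,\sigma_0)$. On known states with $\ell(s)>0$, put
$$\Sigma(s)=\frac1{A\ell(s)^2}\sum_a\bar\psi(s,a)\bar\psi(s,a)^\top,$$
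and put $\Sigma=0$ elsewhere. Start from the predictor $\mu\equiv0$ and define
$$\chi(s)=\tfrac12\big(1,\mu(s)/(2P)\big)\otimes\operatorname{vec}\Sigma(s),\qquad R=\mathbb E\big[\bar\ell(s)(y-\mu(s))\chi(s)^\top\big].$$
Estimate $R$, and stop if $\|\hat R\|_F\le3\alpha$. Otherwise replace $\mu(s)$ by the projection of $\mu(s)+\hat R\chi(s)/P$ onto the ball of radius $2P$. Repeat at most $P^{127}$ times.

2. **Propose.** Make $2P^{17}\iota$ attempts. In each, draw up to $B$ samples, accept each with probability $\bar\ell(s)/B$, and stop at the first acceptance. An accepted state gives a candidate $\mu_0=\mu(s)$.

3. **Plan.** For each candidate, build a cautious policy $\tilde\pi$ that plays $0$ after layer $j$. At known states of layer $k\le j$, it is greedy for $\bar\psi^\top\hat q_k$. Set $\hat q_j=\mu_0$ and $G(s)=\bar\psi(s,\tilde\pi(s))^\top\mu_0$ on $\mathcal S_j$. For $k=j-1,\dots,1$, test Sampler$(k,(\tilde\pi,\hat\pi_{-i}))$ and let $\hat q_k$ estimate $\mathbb E[yG(s_j)]$ under it. Finally, test $(\tilde\pi,\hat\pi_{-i})$.

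The players share random bits and a schedule of which stored policies to run. They exchange no features, actions or rewards.

**Theorem 3.** *Suppose Assumption 2 holds with $\zeta\le B^{-100}$. With probability at least $1-\delta$, Algorithm 2 outputs a Markov $\epsilon$-CCE. It uses*
$$O\!\left(\frac{m^2P^{305}\iota^2}{\epsilon^2}\right)=\frac{m^2}{\epsilon^2}\,\mathrm{poly}\!\left(A,d,H,\log\frac{2mW}{\epsilon\delta}\right)$$
*episodes and $\mathrm{poly}(m,A,d,H,1/\epsilon,\log(2W/\delta))$ arithmetic operations. In a two-player zero-sum game, the marginals have duality gap at most $2\epsilon$.*

Square roots and Gaussian draws count as single operations. The $\epsilon^{-2}$ dependence is necessary already for choosing between two coins.

For a $\gamma$-discounted game, suppose Assumption 2 holds exactly, with time-dependent policies allowed. Truncation at $H=\widetilde O(1/(1-\gamma))$ gives $\zeta\le\gamma^H/(1-\gamma)\le B^{-100}$. The theorem then yields a nonstationary equilibrium.

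**Why calibration explores.** An ordinary bonus need not have linear gaps, so we cannot plan for it. We can plan for rewards in the span $U$ of the true gap parameters, but $U$ is unknown.

Ignoring errors, the analysis finds a weight $F\ge0$ with $\mathbb E[yFg]\in U$ for every local function $g$. For $e\perp U$, calibration gives
$$\mathbb E[F(e^\top\mu)^2]=e^\top\mathbb E[yF\,e^\top\mu]=0.$$
Thus $\mu(s)\in U$ almost surely where $F>0$, and sampling states produces a list containing valid rewards. The weight $F$ is also unknown, but it is quadratic in an unknown vector. Calibrating against the $d^2$ entries of $\Sigma$ therefore suffices. Appendix C gives the quantitative proof.

## 6 Conclusion

Representing action gaps suffices to reduce zero-sum games to single-agent learning. With independent linear features, it suffices for polynomial-time equilibrium learning with any number of players. It remains open to lower the degree and raise the error tolerance in Theorem 3, and to extend Theorem 1 to inverse-polynomial approximation error.

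## A Basic Results

We use four standard facts.

- **Performance difference** (Kakade and Langford, 2002). For Markov $\pi$,
$$V^{\pi'}-V^\pi=\sum_h\mathbb E^{\pi'}[Q^\pi(s_h,\mathbf a_h)-V^\pi(s_h)].$$
- **Barycentric spanners** (Awerbuch and Kleinberg, 2008). A finite set of rank $r$ contains $r$ vectors that express every member with coefficients in $[-1,1]$.
- **John's theorem.** A symmetric compact convex set $\mathcal K\subset\mathbb R^d$ satisfies $\mathcal E\subseteq\mathcal K\subseteq\sqrt d\,\mathcal E$ for a centered, possibly degenerate, ellipsoid $\mathcal E$.
- **Vector concentration** (Pinelis, 1994). An average of $n$ i.i.d. vectors of norm at most $b$ is within $b\nu$ of its mean, except with probability $2e^{-n\nu^2/8}$.

For a function $Y$ of the trajectory from layer $j$ onward, define
$$D_j^\sigma Y(s,a)=\mathbb E^\sigma[Y\mid s_j=s,a_j=a]-\mathbb E^\sigma[Y\mid s_j=s,a_j=0].$$
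Here $a_j$ is the joint action in Appendix B, and player $i$'s action otherwise. All other actions follow $\sigma$. We identify a function $g$ on $\mathcal S_h$ with $g(s_h)$.

Let $\sigma_0$ use the default for the controlled action at every layer, against fixed Markov opponents if there are any. Replacing $\sigma_0$ by $\pi$ one layer at a time gives
$$\mathbb E^\pi g=\mathbb E^{\sigma_0}g+\sum_{j<h}\mathbb E^\pi[D_j^{\sigma_0}g(s_j,a_j)].\tag{1}$$

Now fix a player under Assumption 2. By averaging, the assumption extends to mixtures of admissible profiles, with a parameter in $\mathcal W_h$. Randomized local policies against $\hat\pi_{-i}$ are such mixtures, as are the continuations in the Greedy Step: draw all their randomness in advance.

**Lemma 1 (Closure; after Weisz et al., 2023).** *Let $g$ be local on $\mathcal S_h$ with $|g|\le c\,\mathrm{rg}$. For every admissible mixture $\sigma$ and every $j<h$, some $w\in2dc\,\mathcal W_j$ satisfies $|D_j^\sigma g-\psi^\top w|\le4dc\zeta$.*

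*Proof.* By averaging, we may take $\sigma$ deterministic. Choose a barycentric spanner $w^k=w_h^{\pi^k}$ of the layer-$h$ parameters. Then $\mathrm{rg}(s)\le\sum_k\max_a|\psi(s,a)^\top w^k|$, so
$$g(s)=c\sum_k b_k(s)\,\psi(s,a_k(s))^\top w^k$$
for local functions $a_k$ and $b_k\in[-1,1]$.

Let $\sigma^{k,\pm}$ follow $\sigma$ before layer $h$ and $\pi^k$ from layer $h$ on, with one change. At layer $h$, the player chooses $a_k(s)$ with probability $\max\{\pm b_k(s),0\}$ and chooses $0$ otherwise. These are admissible mixtures.

Their layer-$h$ values differ by $b_k\psi(s,a_k)^\top w^k$, up to $\zeta$. Their earlier rewards cancel. Hence $w=c\sum_k(w_j^{\sigma^{k,+}}-w_j^{\sigma^{k,-}})$ works. Each of the at most $d$ terms contributes error $2c\zeta$ from layer $h$ and $2c\zeta$ from layer $j$. ∎

## B Proof for Section 4

**Proof sketch.** The learner can err only where actions matter. On those states, all occupancy measures lie in a space of dimension $dH$. Each exploit supplies a substantially new direction in one such space.

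Call $s\in\mathcal S_h$ *live* if $g_h^{x,f}(s,\cdot,\cdot)\ne0$ for some $(x,f)$.

**Lemma 2 (Hidden rank).** *The layer-$h$ occupancy measures of all policy pairs, restricted to live states, span a space of dimension at most $dH$.*

*Proof.* For each live $s$, the sum $\sum_{a,b}g_h^{x,f}(s,a,b)^2$ is a nonzero polynomial on the polytope of policy pairs. The product of these polynomials is nonzero. Thus one pair $\pi^\circ$ has a nonconstant stage matrix at every live state of layer $h$.

Fix $j<h$. Consider pairs that play the default strictly between $j$ and $h$, play arbitrarily at $h$, and then follow $\pi^\circ$. Their layer-$h$ value vectors fill a product of intervals. These intervals are nondegenerate exactly at the live states. Therefore $\mathcal F_j$ contains a nonempty relatively open subset of a translate of
$$\mathcal L_j=\{D_j^{\sigma_0}g:\ g\text{ is supported on the live states of }\mathcal S_h\}.$$

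Such a subset has pseudo-dimension at least $\dim\mathcal L_j$. Indeed, choose $\dim\mathcal L_j$ inputs on which evaluation is an isomorphism, and use the values of an interior function as thresholds. Hence $\dim\mathcal L_j\le d$. By (1), the pairing $(\pi,g)\mapsto\mathbb E^\pi g$ has rank at most $1+(h-1)d\le dH$. ∎

**Proof of Theorem 1.** Put $\tau=\epsilon/(2H)$. With $Q=Q^{\hat x,\hat f}$, define on layer $h$
$$\Delta_h(s)=\max_aQ(s,a,\hat f)-\min_bQ(s,\hat x,b).$$
This function lies in $[0,H]$ and vanishes off the live states. The saddle-point property gives $\Delta_h(s)\le2\max_{a,b}|\hat g_h-g_h^{\hat x,\hat f}|$.

The regression labels have magnitude at most $2H$ and conditional mean $g_h^{\hat x,\hat f}\in\mathcal F_h$. With probability $1-\delta'$, least squares has mean squared error $O(H^2(d\log N+\log(1/\delta'))/N)$ (Györfi et al., 2002, Theorems 9.4 and 11.4). Take $\delta'=\delta/(KH)$. For the stated $N$, all layers in the first $K$ rounds satisfy
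$$\sum_{\pi\text{ in the league}}\mathbb E^\pi[\Delta_h^2]\le\tau^2/2.\tag{2}$$

By performance difference, an exploit satisfies
$$\epsilon<\sum_h\left(\mathbb E^{x',\hat f}\Delta_h+\mathbb E^{\hat x,f'}\Delta_h\right).$$
Thus one new league member has $\mathbb E^\pi\Delta_h\ge\tau$ for some $h$. Charge the round to that layer.

Suppose $M$ rounds are charged to $h$, with members $\pi_k$ and functions $\Delta^k$. By Lemma 2, the matrix $(\mathbb E^{\pi_l}\Delta^k)_{l,k}$ has rank $r\le dH$. A barycentric spanner of its rows gives
$$\mathbb E^{\pi_l}\Delta^k=X_l^\top Y_k,\qquad X_l\in[-1,1]^r,\quad Y_k\in[0,H]^r.$$
Let $\lambda_0=\tau^2/(2rH^2)$ and $S_k=\lambda_0I+\sum_{l<k}X_lX_l^\top$. By (2), $Y_k^\top S_kY_k\le\tau^2$. Since $X_k^\top Y_k\ge\tau$, Cauchy–Schwarz gives $X_k^\top S_k^{-1}X_k\ge1$.

The determinant therefore at least doubles at every step, so $2^M\le(1+M/\lambda_0)^r$. This gives $M=O(dH\log(2dH/\epsilon))$. Sum over the layers and choose $K$ larger than the sum. ∎

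**Proof of Theorem 2.** The minimizer types $z\in\{0,1\}^n$, one bit per step. The maximizer then chooses a bit. If it equals a hidden label $c(z)$, play enters a chain ending with reward $1$. Otherwise play enters a lock, where the maximizer types $n$ bits and receives $1$ exactly when they equal a key $\kappa$. States record the prefix currently being typed.

The key is uniform, and the labels are independent Bernoulli$(0.01)$ variables.

Let $Q^\kappa=1$ outside the lock. Inside it, let $Q^\kappa$ indicate that the typed prefix, including the current action, agrees with $\kappa$. This is the minimax action value. Take $\mathcal F_h=\{Q_h^{\kappa'}:\kappa'\in\{0,1\}^n\}$. For $h<H$, the backup of $Q_{h+1}^{\kappa'}$ is $Q_h^{\kappa'}$. The final reward is $Q_H^\kappa$. This proves the first claim.

Reveal labels only when they are needed. An episode reveals one. Given a proposal, the exploiter does the following.

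1. It reveals every $z$ that $\hat f$ types with probability at least $2^{-n/2}$. Its policy $x'$ plays the correct label where that is revealed, and plays $0$ everywhere else.
2. It reveals $\lfloor2^{n/2}\rfloor$ fresh labels. Its policy $f'$ types one of these strings at which $\hat x$ chooses the wrong bit with probability at least $1/2$.

Only $O(2^{3n/4})$ labels are revealed in total, so fresh ones remain. By Hoeffding's inequality, $V^{x',\hat f}\ge0.98$ except with probability $\exp(-\Omega(2^{n/2}))$. Each fresh label is suitable in step 2 with probability at least $0.01$, so that step has a failure probability of the same form.

Couple the game to one whose lock always pays $0$. The transcript in that game is independent of $\kappa$. Except with probability $O(2^{-3n/4})$, no episode types $\kappa$ and no proposal gives it probability above $0.01$. On this event the transcripts agree and $V^{\hat x,f'}\le0.51$. A union bound proves the second claim. ∎

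## C Proof for Section 5

**Proof sketch.** The Greedy Step bounds the gain at a state by both its range and its uncertainty $\ell$. The Exploration Step adds a probe whenever a deviation can make the smaller of these large in expectation. Only polynomially many probes can be added.

### C.1 Complexity and Estimation

Adding a probe at least doubles $\det\Lambda_j$. Since $\|\hat v\|\le1$, a list with $k$ additions satisfies $2^k\le(1+k/\lambda)^d$. As $\log(1/\lambda)=O(\log(PW/\epsilon))$, this fails at $k=P$ when $c_0$ is large.

Thus $n_j\le P$, $\|y\|\le2P$, and there are at most $mHP$ rounds. In each round, a player uses $O(P^{129}\iota)$ estimates and $O(P^{129}\iota n)$ episodes. This gives the episode bound. A stored policy consists of one earlier decision rule per layer, and $\mu(s)$ is evaluated by replaying its updates. The running time is therefore polynomial.

By vector concentration and a union bound, the following hold with probability at least $1-\delta/3$.

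- Every estimate of vectors bounded by $b$ has error at most $b\nu$. In Test, we apply this in the current whitened coordinates, with $b=B$.
- For every probe and every member $w$ of a fixed barycentric spanner of the layer's parameters, $|(v-\hat v)^\top w|\le2H\nu$.

We work on this event. Since $\Lambda_j$ only increases, every probe satisfies
$$|(v-\hat v)^\top w|\le B\nu\|C_j^\top w\|\ \ (w\in\mathbb R^d),\qquad |(v-\hat v)^\top w|\le2dH\nu\ \ (w\in\mathcal W_j).\tag{3}$$

Call a policy or sampler *tame* if $\mathbb E\bar\ell(s_h)\le P$ for every $h$. A policy whose test adds no probe is tame, because its candidate means $v_z$ satisfy
$$\mathbb E\bar\ell(s_h)=\sum_z z^\top C_h^{-1}v_z\le2d(1+B\nu)\le P.$$

Suppose $|D_j^\sigma Y-\psi^\top w|\le\xi$. The sampler gives
$$\mathbb E[yY]=C_j^{-1}\sum_k\hat v_k(v_k^\top w+\xi_k),\qquad |\xi_k|\le\xi.$$
Using $\sum_k\hat v_k\hat v_k^\top=\Lambda_j-\lambda I$ and $\|C_j^{-1}\hat v_k\|\le1$, we obtain
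$$\|\mathbb E[yY]-C_j^\top w\|\le\sqrt\lambda\|w\|+P\xi+\sum_k|(v_k-\hat v_k)^\top w|.\tag{4}$$

Define
$$\mathcal K_j=C_j^\top\mathcal W_j,\qquad \ell_\Gamma=\min\{\bar\ell,\ \Gamma\,\mathrm{rg}\}.$$

**Lemma 3 (Estimation).** *Let $g$ be local on $\mathcal S_h$, with $|g|\le\ell_\Gamma$ and $\Gamma\le B^{90}$. Let $j<h$, let $\sigma$ be an admissible mixture, and suppose Sampler$(j,\sigma)$ is tame. Then some $q\in2d\Gamma\mathcal K_j$ satisfies*
$$|D_j^\sigma g-\bar\psi^\top q|\le\alpha,\qquad \|\mathbb E[yg]-q\|\le\alpha,\qquad \|q\|\le3P^2.$$

*Proof.* Take $w$ from Lemma 1 and put $q=C_j^\top w$. The approximation error is at most $4dB^{-10}\le\alpha$. By (3) and (4),
$$\|\mathbb E[yg]-q\|\le\alpha/2+\alpha P^{-4}\|q\|.$$
Tameness gives $\|\mathbb E[yg]\|\le2P^2$. Hence $\|q\|\le3P^2$, and substituting this bound proves the remaining claim. ∎

### C.2 Greedy Step

**Lemma 4.** *Except with additional probability $\delta/3$, every round, player and state satisfy*
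$$\Delta(s):=\max_aQ_i^{\hat\pi}(s,a,\hat\pi_{-i})-V_i^{\hat\pi}(s)\le2\min\{\mathrm{rg}(s),\ell(s)/B\}+2\zeta.$$

*Proof.* Let $q^t\in\mathcal K_h$ be the whitened gap parameter against $\pi_{-i}^t$, with continuation $\hat\pi$. Given $t$, the players act independently. Therefore
$$\Delta(s)\le\max_a\frac1n\sum_t\left(\bar\psi(s,a)-\mathbb E_{a'\sim\pi_i^t}\bar\psi(s,a')\right)^\top q^t+2\zeta.\tag{5}$$
The first term is at most $2\,\mathrm{rg}(s)$. It remains to bound it by $\ell(s)/B$, and we may assume $\ell(s)>0$.

We have $\|\hat q^t\|\le P^2$ and $\|\theta^t\|\le\sqrt n$. By (3) and (4), the conditional mean of $\hat q^t$ is within $P^2\nu$ of $q^t$.

For a tuple $X=(X_a)_a$ in the unit ball, use the smoothed potential (Abernethy et al., 2014)
$$\Phi_X(\theta)=\mathbb E\max_aX_a^\top(\theta+Z).$$
If $a^*$ is the maximizer, Gaussian integration by parts gives
$$\nabla\Phi_X=\mathbb EX_{a^*}=\mathbb E\big[Z\max_aX_a^\top(\theta+Z)\big],\qquad \nabla^2\Phi_X=\mathbb E[ZX_{a^*}^\top].$$
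Thus $\Phi_X$ is $1$-smooth. Also $\Phi_X(0)\le\sqrt d$ and $\Phi_X(\theta)\ge\max_aX_a^\top\theta$. Summing the smoothness inequality along the updates gives, for every $a$,
$$\frac1n\sum_t(X_a-\nabla\Phi_X(\theta^t))^\top\hat q^t\le\frac{P^2(\sqrt d+1)}{\sqrt n}\le P^2\nu.$$

Replace each $\hat q^t$ by its conditional mean. For fixed $(X,a)$, Azuma's inequality bounds the increase by $4P^2\nu$, except with probability $e^{-P^2\iota/2}$.

Apply this to an $n^{-2}$-net of tuples, of size at most $(3n^2)^{dA}$. The second gradient formula shows that $\nabla\Phi_X(\theta^t)$ is $\sqrt{n+d}$-Lipschitz in $X$, for the norm $\max_a\|X_a\|$. The increase is therefore at most $5P^2\nu$ for all tuples. Since $\ln n\le11\iota$ and $dA\le P/100$, the union bound over the net, actions, layers, players and rounds is at most $\delta/3$.

Take $X_a=\bar\psi(s,a)/\ell(s)$ and add the bias $2P^2\nu$. The first term in (5) is at most $8P^2\nu\,\ell(s)\le\ell(s)/B$. ∎

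### C.3 Exploration Step

Fix the opponents at $\hat\pi_{-i}$. For the player's own policy $\pi$, define
$$v_j(\pi)=\mathbb E^\pi\bar\psi(s_j,a_j),\qquad L(\Gamma)=\max_{h,\ \pi\text{ cautious}}\mathbb E^\pi\ell_\Gamma(s_h).$$
The function $L$ is nondecreasing and at most $B$.

**Lemma 5.** *Except with additional probability $\delta/3$, whenever a player finishes its Exploration Step without adding a probe, $L(B)\le P^{18}$.*

*Proof.* Suppose the step finishes and $L(B)>P^{18}$. Every tested policy and sampler is tame. We derive a contradiction.

**Step 1: choose a scale.** Some $\Gamma=BP^{84k}$, with $0\le k\le\lfloor\log_PB\rfloor$, satisfies $L(P^{84}\Gamma)\le P\,L(\Gamma)$. Otherwise $L$ would exceed $B$. Put $\Gamma'=P^{84}\Gamma\le B^{90}$ and $L=L(\Gamma)>P^{18}$.

If $q\in c\mathcal K_j$ and $\|q\|\le b$, then at known states
$$|\bar\psi(s,a)^\top q|\le b\,\ell_{c/b}(s).\tag{6}$$
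Consequently, for cautious $\pi$,
$$q\in b\Gamma'\mathcal K_j,\quad \|q\|\le b\quad\Longrightarrow\quad |v_j(\pi)^\top q|\le bPL.\tag{7}$$

We also need the following consequence of (1). Suppose $g$ is local on $\mathcal S_h$, $0\le g\le\ell_\Gamma$, and $\mathbb E^\pi g\ge T\ge4P$. Since $\sigma_0$ is tame, some summand in (1) is at least $(T-P)/H$. For that $j<h$, the vector $q$ from Lemma 3 with continuation $\sigma_0$ satisfies
$$v_j(\pi)^\top q\ge T/P.\tag{8}$$

**Step 2: find a quadratic weight.** Let $\pi$ attain $L(\Gamma)$. Apply (8) to $\ell_\Gamma$ and divide the resulting vector by $P^3$. We obtain a layer $h$ and $z\in\Gamma\mathcal K_h$ with $\|z\|\le1$ and $v_h(\pi)^\top z\ge L/P^4$.

On $\mathcal S_h$, let $\beta(s)=\max_a|\bar\psi(s,a)^\top z|$ at known states, and let $\beta=0$ elsewhere. Define
$$F(s)=\bar\ell(s)\,z^\top\Sigma(s)z.$$
Then $0\le F\le\beta\le\ell_\Gamma$. Also $F\ge\beta^2/(A\ell)$ wherever $\ell>0$.

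Where $\ell>P^6\beta$, we have $P^6\beta\le\ell_{\Gamma'}$. Elsewhere, $\beta\le AP^6F$. Thus
$$L/P^4\le\mathbb E^\pi\beta\le L/P^5+AP^6\,\mathbb E^\pi F,$$
which gives $\mathbb E^\pi F\ge L/P^{12}$.

Apply (8) again, now to $F$. We obtain $j<h$ and $q\in2d\Gamma\mathcal K_j$ such that, with $v=v_j(\pi)$,
$$v^\top q\ge L/P^{13},\qquad \|\mathbb E[yF]-q\|\le\alpha.\tag{9}$$
Here and through Step 5, unmarked expectations refer to Sampler$(j,\sigma_0)$. In particular, $\mathbb EF\le P$. All these choices depend only on the probes and $\hat\pi$.

**Step 3: calibration terminates.** Consider the calibration for $(j,h)$. Each estimate satisfies $\|\hat R-R\|_F\le4PB\nu\le\alpha$.

The potential $\mathbb E[\bar\ell\|y-\mu\|^2]$ starts at most $4P^3$. Projection cannot increase it. An update therefore changes it by at most
$$-\frac2P\langle R,\hat R\rangle+\frac1P\|\hat R\|_F^2=\frac{\|\hat R-R\|_F^2-\|R\|_F^2}{P}\le-\frac{3\alpha^2}{P}.$$
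So the loop stops before its limit, with $\|R\|_F\le4\alpha$.

Apply $R$ to $(c,e)\otimes\operatorname{vec}(zz^\top)$. Whenever $c^2+\|e\|^2\le1$, this gives
$$\left\|\mathbb E\left[F\Big(c+\frac{e^\top\mu}{2P}\Big)(y-\mu)\right]\right\|\le8\alpha.\tag{10}$$

**Step 4: the predictions lie near the hidden parameter set.** Take John's ellipsoid for $\Gamma\mathcal K_j$. Let $U$ be the span of its axes with semi-length at least $\alpha$. Then $\Gamma\mathcal K_j$ contains the radius-$\alpha$ ball of $U$, and its projection on $U^\perp$ has radius at most $\sqrt d\,\alpha$. Write $\mu=\mu^\parallel+\mu^\perp$ accordingly.

For a unit vector $e\perp U$, apply Lemma 3 to $g=F\,e^\top\mu/(2P)$. It gives $e^\top\mathbb E[yg]\le2d^{3/2}\alpha+\alpha$. By (10),
$$\mathbb E[F(e^\top\mu)^2]\le2P(2d^{3/2}+9)\alpha.$$
Sum over an orthonormal basis of $U^\perp$, and then use Cauchy–Schwarz:
$$\mathbb E[F\|\mu^\perp\|^2]\le P^{-57},\qquad \mathbb E[F\|\mu^\perp\|]\le P^{-28}.\tag{11}$$
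Moreover, $\mu^\parallel\in(2P/\alpha)\Gamma\mathcal K_j$ at every state. By (7),
$$|v^\top\mu^\parallel|\le2P^2L.\tag{12}$$

**Step 5: a useful candidate is drawn.** The vector $q-\mathbb E[F\mu^\parallel]$ belongs to $P^{64}\Gamma\mathcal K_j=P^{-20}\Gamma'\mathcal K_j$. By (9)–(11), its norm is at most $9\alpha+P^{-28}\le P^{-20}$. Hence (7) and (9) imply
$$\mathbb E[F\,v^\top\mu^\parallel]\ge L/P^{13}-L/P^{19}.$$

Call a state *good* if
$$\|\mu^\perp(s)\|\le P^{-20}\quad\text{and}\quad v^\top\mu^\parallel(s)\ge L/P^{15}.$$
By (11) and (12), states violating the first condition contribute at most $2L/P^{15}$ to the expectation. The other states that are not good contribute at most $L/P^{14}$. Good states therefore contribute at least $L/(2P^{13})$. By (12),
$$\mathbb E[\bar\ell\,\mathbf 1_{\rm good}]\ge\mathbb E[F\,\mathbf 1_{\rm good}]\ge P^{-16}.$$

A draw is accepted with probability at most $P/B$. One attempt thus returns a good state with probability at least
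$$\frac{P^{-16}}B\sum_{k=0}^{B-1}(1-P/B)^k\ge\frac1{2P^{17}}.$$
The good set is fixed before the attempts begin. They all miss it with conditional probability at most $e^{-\iota}$. Summing over players and rounds gives at most $m^2HPe^{-\iota}\le\delta/3$. Let $\mu_0$ be the candidate from a good state.

**Step 6: planning succeeds for this candidate.** Put $g(s)=\bar\psi(s,\tilde\pi(s))^\top\mu_0^\parallel$ on $\mathcal S_j$. By (6) and goodness,
$$|g|\le2P\,\ell_{\Gamma/\alpha},\qquad |G-g|\le P^{-20}\bar\ell.$$
For $k<j$, apply Lemma 3 to $g/(2P)$ with continuation $(\tilde\pi,\hat\pi_{-i})$. After rescaling, we get $q_k\in P^{63}\Gamma\mathcal K_k$ with $|D_kg-\bar\psi^\top q_k|\le2P\alpha$. Furthermore,
$$\|\hat q_k-q_k\|\le4P^2B\nu+2P^{-18}+2P\alpha\le P^{-17}.$$
The three terms come from sampling, from replacing $G$ by $g$ under a tame sampler, and from Lemma 3. For $k=j$, the same membership and error bounds hold with $q_j=\mu_0^\parallel$.

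At a known state, choosing greedily for $\hat q_k$ loses, relative to $q_k$, at most
$$2\min\{P^{-17}\ell,\ P^{63}\Gamma\,\mathrm{rg}\}\le2P^{-17}\ell_{\Gamma'}.$$
At an unknown state, both $\pi$ and $\tilde\pi$ play $0$. Performance difference for the reward $\bar\psi(s_j,a_j)^\top\mu_0^\parallel$ now gives
$$(v-v_j(\tilde\pi))^\top\mu_0^\parallel\le H(2P^{-16}L+4P\alpha)\le\frac L{2P^{15}}.$$
Therefore $v_j(\tilde\pi)^\top\mu_0^\parallel\ge L/(2P^{15})>P^3/2$. But $(\tilde\pi,\hat\pi_{-i})$ is tame, so this inner product is at most $2P^2$. This is a contradiction. ∎

### C.4 Proof of Theorem 3

The complexity bounds were proved in Appendix C.1. With probability at least $1-\delta$, Lemmas 4 and 5 apply to every player in the final round. Fix one player, with opponents $\hat\pi_{-i}$.

At an unknown state, $\ell_B=B\min\{1,\mathrm{rg}\}$, so $\mathrm{rg}\le2H\ell_B/B$. Together with Lemma 4, this gives
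$$\Delta\le4H\ell_B/B+2\zeta$$
at every state.

Construct $\pi^\dagger$ backward, making each layer greedy for the gap parameter of its own continuation. This policy is linear. By performance difference, no deviation improves on it by more than $2H\zeta$, even one that uses the full state history.

Let $\pi'$ agree with $\pi^\dagger$ at known states and play $0$ elsewhere. It is cautious, so $\mathbb E^{\pi'}\ell_B(s_h)\le P^{18}$ at every layer. Two more applications of performance difference give
$$V_i^{\pi^\dagger,\hat\pi_{-i}}-V_i^{\pi',\hat\pi_{-i}}\le\sum_h\mathbb E^{\pi'}[\mathbf 1_{\rm unknown}\,\mathrm{rg}+\zeta]\le\frac{2H^2P^{18}}B+H\zeta$$
and
$$V_i^{\pi',\hat\pi_{-i}}-V_i^{\hat\pi}\le\sum_h\mathbb E^{\pi'}\Delta(s_h)\le\frac{4H^2P^{18}}B+2H\zeta.$$
Every deviation therefore gains at most $6H^2P^{18}/B+5H\zeta\le\epsilon$. This proves that $\hat\pi$ is an $\epsilon$-CCE. In a zero-sum game, adding the two players' inequalities bounds the duality gap by $2\epsilon$. ∎
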